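\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Fm}{\mathsf{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
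\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Probe}{Probe}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{Risk-Aware Policy Learning from a Risk-Neutral Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline contextual bandits, every Lipschitz risk functional can be learned at the same statistical rate as the expected reward. The known rule that attains this rate maximizes a nonlinear objective over the policy class, while most classes can be searched only through a risk-neutral oracle, that is, by cost-sensitive classification. We prove that this oracle is enough. Given $n$ logged records and the contexts of a target cohort, our learner makes at most $n^2$ oracle calls and attains the minimax rate, up to logarithms, for every Lipschitz functional. It needs neither concavity nor monotonicity, and it requires overlap only for the comparator. With polynomially many unlabeled contexts, the guarantee extends to the whole population. The learner combines the oracle's answers by weighted votes, and leaving the policy class is necessary: any learner that makes polynomially many calls and returns a member of the class, or a mixture of members, has suboptimality $\Omega(1/\log^2 n)$ for Gini welfare. The remaining computation is a planning problem that does not involve the policy class, and we show that no learner can be polynomial-time in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
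\end{abstract}

\section{Introduction}

A decision maker who cares about bad outcomes judges a policy $\pi$ by a functional $\rho(F^\pi)$ of its whole reward distribution. \citet{wan2026} showed that this costs nothing statistically. If $\rho$ is $L$-Lipschitz in the sup norm, maximizing a lower confidence bound on $\rho(F^\pi)$ over a class $\Pi$ of Natarajan dimension $d_\Pi$ has suboptimality $\widetilde O(L\sqrt{d_\Pi/(n\beta_{\inf})})$. Here $\beta_{\inf}$ is the overlap of the optimal policy alone, and the rate is the minimax rate for the expected reward.

Their theorem leaves open how to search $\Pi$. For the expected reward, the empirical objective is a sum over records, so policy learning reduces to cost-sensitive classification. This reduction is what lets existing methods for trees, linear rules and networks serve as policy learners. It extends to functionals that are concave in the distribution, and to those that become linear once a few scalars are fixed, such as conditional value-at-risk (CVaR). General risk-averse criteria have neither property. Spectral risk measures and Gini welfare, for example, are convex in the distribution and depend on a continuum of quantiles.

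We therefore ask whether risk-aware learning reduces to risk-neutral learning. The learner may access $\Pi$ only through an oracle that maximizes additive objectives. Can it reach the minimax rate, for every Lipschitz $\rho$, with polynomially many calls?

There are two obstacles. An oracle can hide the best policy from exponentially many queries, so the learner must match a policy that it never sees. It can do so by fitting a reward model that is accurate on all of $\Pi$ and planning in that model over unrestricted policies. The planner may then exploit errors of the model outside $\Pi$. Correcting these errors to accuracy $\eps$ may take about $\eps^{-2}$ adaptive rounds, and fresh data in every round would give the rate $n^{-1/4}$.

Our contributions are the following.
First, we give a reduction that makes at most $n^2$ oracle calls and has suboptimality
\[
O\Biggl(L\sqrt{\frac{d_\Pi\log(nK^2)+\log^7(n/\delta)}{n\beta_{\inf}}}\Biggr)
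\]
with probability $1-\delta$, for every $L$-Lipschitz $\rho$ and $K$ actions (Theorem~\ref{thm-main}). The bound degrades gradually when overlap fails. It holds on any target cohort of at least $n$ i.i.d.\ contexts, and on the population when the cohort is polynomially large.
Second, we show how to run all the adaptive rounds for the statistical price of one, up to logarithms (Theorem~\ref{thm-track}). The learner keeps a distribution over candidate policies that minimizes a matrix entropy. The square root of its second-moment matrix then has logarithmic quadratic variation, and its increments are cheap to evaluate.
Third, we prove that staying in $\Pi$ or its convex hull is exponentially more expensive. Suboptimality $\eps$ then requires $\exp(\Omega(\eps^{-1/2}))$ calls for Gini welfare, and $\exp(\Omega(1/\eps))$ calls in the worst case over monotone Lipschitz functionals (Theorem~\ref{thm-lower}).
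Finally, our upper bounds concern records and oracle calls, and we do not claim polynomial running time. Theorem~\ref{thm-np} shows that Gini welfare is NP-hard to optimize even when the oracle is trivial.

\subsection{Related Works}

\paragraph{Offline policy learning.}
Reductions to weighted classification are standard for the expected reward \citep{dudik2011,athey2021}. \citet{jin2025} replaced uniform overlap by overlap of the optimal policy. \citet{wang2024} made pessimism oracle-efficient with a penalty that is linear in the policy, and our audit uses a truncated form of that penalty. \citet{huang2021} evaluate Lipschitz risks off-policy, \citet{kitagawa2021} learn policies for Gini-type welfare, and \citet{wan2026} treat all Lipschitz risks under single-policy overlap. Both learning results assume that the nonlinear objective can be maximized over $\Pi$ directly.

\paragraph{Nonlinear objectives from linear oracles.}
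Concave objectives can be optimized over mixtures by the Frank--Wolfe method \citep{narasimhan2015}. Optimized certainty equivalents reduce to risk-neutral problems indexed by one scalar \citep{wang2025}. The closest general result is that of \citet{alabi2018}, who optimize any Lipschitz function of finitely many linear statistics with a number of calls exponential in the number of statistics. Describing a CDF to accuracy $\eps$ takes about $1/\eps$ statistics. Our lower bound shows that this exponential cost is unavoidable for mixtures. It hides a vertex from the oracle, as in lower bounds for norm maximization \citep{brieden2001}.

\paragraph{Omniprediction and reuse of data.}
Auditing a model against a class of tests is the idea behind multiaccuracy and multicalibration \citep{hebert2018}. Post-processing such a model to compete with the class is the idea behind omniprediction \citep{gopalan2022}, which has been extended to constraints \citep{hu2023} and to actions that affect outcomes \citep{kim2023}. We borrow this outline. Those guarantees concern expected losses, and we know of none that gives the minimax rate for arbitrary functionals of the reward distribution. We also use von Neumann entropy projections \citep{tsuda2005}, and the estimation of increments along a binary tree \citep{dwork2010,asi2021}. The new step is to combine them, so that a search over a nonconvex set of policies becomes stable enough to evaluate from a single sample.

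\section{Preliminaries}\label{sec-2}

\paragraph{Contextual bandit.}
The log $\Ds=\{(X_i,A_i,Y_i)\}_{i=1}^n$ consists of $n\ge3$ i.i.d.\ records. A context $X\sim\Pb_X$ lies in an arbitrary space $\Xs$. An action $A\sim\beta(X,\cdot)$ lies in a set $\As$ of size $K\ge2$. The reward $Y\in\Rb$ has conditional law $G(\cdot\mid X,A)$. We use the same symbol for a law and its CDF.

\begin{assumption}
The behavior policy $\beta$ is known. The learner also sees a \emph{cohort} $X_1',\dots,X_N'$ of $N\ge n$ unlabeled contexts, drawn i.i.d.\ from $\Pb_X$ and independently of $\Ds$.
\end{assumption}

\paragraph{Policy learning under risk functionals.}
A randomized policy $\pi$ has population and cohort reward distributions
\[
F^\pi=\Eb\sum_a\pi(a\mid X)G(\cdot\mid X,a),\qquad
F_N^\pi=\frac1N\sum_{j=1}^N\sum_a\pi(a\mid X_j')G(\cdot\mid X_j',a).
\]
The functional $\rho$ is defined on all CDFs supported in a given interval containing the rewards. Larger values are better.

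\begin{definition}
The functional $\rho$ is $L$-Lipschitz if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all $F,F'$.
\end{definition}

For rewards in $[0,1]$, examples are the distorted functionals $\rho_g(F)=\int_0^1g(1-F(y))\,dy$ with $g$ nondecreasing and $L$-Lipschitz. Convex $g$ expresses risk aversion, and $g(x)=x^2$ gives Gini welfare.

\paragraph{Policy class and oracle.}
The class $\Pi$ consists of deterministic policies, and $\conv\Pi$ denotes their finite mixtures. The learner knows an upper bound $d_\Pi\ge1$ on the Natarajan dimension of $\Pi$. We use it only through the fact that $\Pi$ has at most $(sK^2)^{d_\Pi}$ restrictions to any $s$ contexts \citep{natarajan1989}. All other access to $\Pi$ goes through an oracle.

\begin{definition}
A \emph{risk-neutral oracle} is a fixed map that takes a finite list of pairs $(x_i,\psi_i)\in\Xs\times\Rb^{\As}$ and returns a policy in $\argmax_{\pi\in\Pi}\sum_i\psi_i(\pi(x_i))$.
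\end{definition}

\paragraph{Overlap.}
Fix $\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$, and put
\[
\ell=\log(n/\delta),\qquad D=C_0\bigl(d_\Pi\log(nK^2)+\ell^7\bigr).
\]
With the convention $1/0=\infty$, define the \emph{overlap radius} of a policy by
\begin{equation}\label{eq-radius}
\eps_\pi=\min\Bigl\{\eps>0:\ \Eb\sum_a\pi(a\mid X)\min\Bigl\{1,\frac{D}{n\eps\,\beta(X,a)}\Bigr\}\le\eps\Bigr\}.
\end{equation}
The expectation is continuous and nonincreasing in $\eps$, and $\min\{1,\sqrt{D/n}\}\le\eps_\pi\le1$. Our guarantees are trivial if $D>n$, so we assume $D\le n$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants in $O(\cdot)$ within proofs are absolute and do not depend on $C_0$. Ties are broken by fixed rules, and the usual measurability of suprema and selections is assumed.

\section{Pessimistic Learning by Elimination}\label{sec-3}

The learner alternates between fitting a reward model and discarding policies that look poor in it. We first describe the models and two ways of testing them, and then the algorithm.

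\subsection{Offline Risk-Aware Evaluation}

Take disjoint parts $\Ds_0,\Ds_1,\Ds_2$ of the log, each of size $m=\lfloor n/3\rfloor$. Merge the contexts of $\Ds_2$ with the cohort and list them in uniformly random order as the \emph{pool} $x_1,\dots,x_J$, where $J=m+N\le2N$. Let $\Cs\subset[J]$ be the positions of the cohort. The algorithm never uses $\Cs$, and it looks up the position of a record of $\Ds_2$ only when it reads that record.

\paragraph{Reward features.}
The rewards in $\Ds_0$ cut $\Rb$ into single points and open \emph{gaps}. List these cells in increasing order, and append empty cells until their number $k\le2n$ is a power of two. Let $H_t$ be the union of the first $t$ cells, and write $[F]=(F(H_t))_{t\le k}$.

Put $h=1+\log_2k$ and $\phi(y)=h^{-1/2}(\1\{y\in I\})_I$, where $I$ ranges over the dyadic blocks of cells. Each $y$ lies in exactly $h$ blocks, and each $H_t$ is a disjoint union of at most $h$ blocks. Hence $\|\phi(y)\|=1$, and there are vectors $u_t$ with
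\[
\|u_t\|\le1,\qquad \1\{y\in H_t\}=h\langle u_t,\phi(y)\rangle.
\]
The remaining parameters are
\begin{equation}\label{eq-param}
\eta=\frac1h\sqrt{\frac D{2n}},\quad
\Lambda=\log(1+\eta^{-2}),\quad
T=\frac{2\Lambda}{\eta^2},\quad
b=1+\lfloor\log_2T\rfloor,\quad
B=\lceil20\ell\rceil.
\end{equation}
Note that $\eta\le1$, that $h,\Lambda,b,B$ are all $O(\ell)$, and that $\eta^{-2}=O(\ell^2n/D)$.

\paragraph{Models.}
Fix an accuracy $\eps\in[\sqrt{D/n},1]$. Let $\lambda=D/(n\eps)$ and $\omega(x,a)=\min\{1,\lambda/\beta(x,a)\}$. An \emph{assignment} $p$ gives an action distribution $p_i$ to each pool position. Every policy induces an assignment, denoted by the same letter. Define $c(p)\in\Rb$ and $v(p)\in\Rb^{JK}$ by
\[
c(p)=\frac1J\sum_{i,a}p_i(a)\omega(x_i,a),\qquad
v(p)_{(i,a)}=p_i(a)\,\1\{\beta(x_i,a)\ge\lambda\}\sqrt{\frac{\omega(x_i,a)}{2\eps J}}.
\]
Both are linear in $p$, and $\|v(p)\|^2\le c(p)/(2\eps)$.

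A \emph{model} is a matrix $W$ with a row for each dyadic block and a column for each pair $(i,a)$. It predicts the vector $\Fm(W,p)\in\Rb^k$ with entries
\begin{equation}\label{eq-predict}
\Fm_t(W,p)=\frac\eps\eta\,\langle u_t,Wv(p)\rangle.
\end{equation}
In the analysis, the true model $W^*$ has columns
\[
W^*_{(i,a)}=\frac{\sqrt{J\beta(x_i,a)}}N\,\1\{i\in\Cs\}\int\phi(y)\,G(dy\mid x_i,a).
\]
Thus $\|W^*\|^2\le J/N\le2$. Since $\eps/\eta=h\sqrt{2\eps/\lambda}$,
\begin{equation}\label{eq-truth}
\Fm_t(W^*,p)=\frac1N\sum_{i\in\Cs}\sum_ap_i(a)\1\{\beta(x_i,a)\ge\lambda\}\,G(H_t\mid x_i,a).
\end{equation}
This is the cohort reward distribution with rarely logged actions left out.

\paragraph{Audit.}
The first test compares a model with the truncated importance sampling estimator
\[
\widehat F^\pi_t=\frac1m\sum_{(X,A,Y)\in\Ds_1}\frac{\pi(A\mid X)}{\beta(X,A)}\1\{\beta(X,A)\ge\lambda\}\1\{Y\in H_t\}.
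\]
A model \emph{passes the audit} if
\begin{equation}\label{eq-audit}
\|\Fm(W,\pi)-\widehat F^\pi\|_\infty\le2c(\pi)+7\eps\qquad\text{for all }\pi\in\Pi.
\end{equation}
For each $t$ and sign $\sigma$, the quantity $\sigma(\Fm_t(W,\pi)-\widehat F_t^\pi)-2c(\pi)$ is additive over contexts. So $2k$ oracle calls either verify \eqref{eq-audit} or produce a violating \emph{witness} $(\pi,t,\sigma)$. This is our only use of the oracle.

\paragraph{Probe.}
The second test estimates $W^*\Delta$ for a matrix or vector $\Delta$ with $JK$ rows. Put $\alpha=\eta/b$ and $s=1+\lfloor576\|\Delta\|^2/\alpha^2\rfloor$. Read the next $Bs$ records of $\Ds_2$. From a record at pool position $i$, with action $A$ and reward $Y$, form
\[
\zeta=\sqrt{J/\beta(x_i,A)}\;\phi(Y)\,\Delta_{(i,A)},
\]
where $\Delta_{(i,A)}$ is the corresponding row of $\Delta$. Average $\zeta$ over $B$ consecutive groups of size $s$. Let $\Probe(\Delta)$ be a group average that is within $2\alpha/3$ of more than half of the group averages, or zero if there is none. This is the median-of-means rule of \citet{nemirovski1983}.

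\subsection{Pessimistic Policy Learning}

For a level $\tau$, let $\Gs_\tau$ be the closure of $\{[F]:\rho(F)\ge\tau\}$. This set need not be convex. For positive semidefinite $M$, define
\[
\varphi(x)=(x+\eta^2)\log(1+x/\eta^2)-x,\qquad
\Phi(M)=\tr\varphi(M),\qquad
R(M)=(M+\eta^2I)^{1/2}-\eta I.
\]
A \emph{run} with parameters $(\eps,\tau)$ reads $\Ds_2$ from its beginning. It starts with $W_0,M_0,R_0,Z_0$ all zero and performs the following steps in rounds $r=1,2,\dots$

\begin{enumerate}
\item \emph{Fit.} Project $W_{r-1}$ in Frobenius norm onto $\Bs_r=\{W:\|WR_{r-1}-Z_{r-1}\|\le\eta\}$. While the current model fails the audit with a witness $(\pi,t,\sigma)$, project it onto
\begin{equation}\label{eq-cut}
\Bs_r\cap\bigl\{W:\sigma(\Fm_t(W,\pi)-\widehat F^\pi_t)\le c(\pi)+5\eps\bigr\}.
\end{equation}
Call the result $W_r$.
\item \emph{Eliminate.} Let $\Vs_r$ be the compact set of assignments $p$ with $c(p)\le2\eps$ for which some $f\in\Gs_\tau$ satisfies $\|\Fm(W_j,p)-f\|_\infty\le16\eps$ for all $1\le j\le r$.
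\item \emph{Spread.} Find a finitely supported distribution $\mu_r$ on $\Vs_r$ such that $M_r=\Eb_{p\sim\mu_r}v(p)v(p)^\top$ satisfies
\begin{equation}\label{eq-spread}
v(p)^\top\varphi'(M_r)v(p)\ge\tr\bigl(\varphi'(M_r)M_r\bigr)-\eta^2/2\qquad\text{for all }p\in\Vs_r.
\end{equation}
Set $R_r=R(M_r)$.
\item \emph{Track.} If $\|R_r-R_{r-1}\|>\eta$, let $r^-$ be $r$ with its lowest nonzero binary digit set to zero. Put $Z_r=Z_{r^-}+\Probe(R_r-R_{r^-})$ and begin the next round.
\item \emph{Return.} Otherwise draw $B$ assignments independently from $\mu_r$. Return the first one with $\|\Probe(v(p))-W_rv(p)\|\le11\eta$.
\end{enumerate}
The run stops with failure if a set in Step 1 or 2 is empty, if more than $\eta^{-2}$ audits have failed in total, or if no draw passes in Step 5.

\paragraph{Planning and votes.}
Condition \eqref{eq-spread} says that $M_r$ nearly minimizes $\Phi$, and we reach it by Frank--Wolfe steps. Start from a point mass on $\Vs_r$. Given the current matrix $M$, solve the \emph{planning problem}
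\begin{equation}\label{eq-plan}
p\in\argmin_{p'\in\Vs_r}\ v(p')^\top\varphi'(M)v(p').
\end{equation}
If $p$ violates \eqref{eq-spread}, mix it into the distribution with weight $\eta^4/4$ and repeat. Problem \eqref{eq-plan} involves $\rho$ and explicit matrices, and it does not involve $\Pi$.

A \emph{vote} of deterministic rules $\pi_1,\pi_2,\dots$ is a rule of the form
\begin{equation}\label{eq-vote}
x\mapsto\argmax_a\ \omega(x,a)\Bigl[\theta_0+\1\{\beta(x,a)\ge\lambda\}\sum_j\theta_j\1\{\pi_j(x)=a\}\Bigr],
\end{equation}
with real weights $\theta_j$ and ties broken by the order of the actions. By Lemma~\ref{lem-vote}, each assignment used in Step 3 can be chosen to be a mixture of votes of earlier witnesses and earlier votes. We always choose it so. A successful run therefore returns a policy defined on all of $\Xs$, which can be deployed without further oracle calls.

\paragraph{Selection.}
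Let $\rho_0$ be any value of $\rho$, and let $\tau_j=\rho_0+L(j/n-1)$. All values of $\rho$ lie in $[\tau_0,\tau_{2n}]$. For each $\eps\in\{1,\frac12,\frac14,\dots\}$ with $\eps\ge\sqrt{D/n}$, try the level $\tau_0$. If it succeeds, use bisection to find $j$ such that $\tau_j$ succeeds and $\tau_{j+1}$ fails, counting $\tau_{2n+1}$ as a failure. Among the successful runs, output the policy $\widetilde\pi$ with the largest lower confidence bound
\begin{equation}\label{eq-lcb}
\tau-40L\eps.
\end{equation}
If no run succeeds, output any policy.

The next proposition is the reason for Step 3. It holds for every data set and every shape of $\Gs_\tau$.

\begin{proposition}\label{pro-stable}
In any run, at most $T$ rounds call the probe in Step 4, and over these rounds
\[
\sum_r\|R_r-R_{r^-}\|^2\le2b\Lambda.
\]
Each execution of Step 3 makes at most $16\Lambda\eta^{-6}$ updates.
\end{proposition}

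\begin{proof}
Every $p\in\Vs_r$ has $\|v(p)\|\le1$, so $\tr M_r\le1$. On $[0,1]$ we have $0\le\varphi(x)\le\Lambda x$. Hence $\Phi_r:=\Phi(M_r)$ lies in $[0,\Lambda]$.

For $1\le j<r$ we have $\Vs_r\subseteq\Vs_j$. Averaging \eqref{eq-spread} for round $j$ over $\mu_r$ gives $\tr(\varphi'(M_j)(M_r-M_j))\ge-\eta^2/2$. This also holds for $j=0$, because $\varphi'(0)=0$. By Lemma~\ref{lem-spectral},
\[
\|R_r-R_j\|^2\le\Phi_r-\Phi_j+\eta^2/2.
\]
Taking $j=r-1$ shows that each round with a probe in Step 4 raises $\Phi$ by more than $\eta^2/2$. There are thus at most $T$ such rounds, and for each of them $\|R_r-R_{r^-}\|^2\le2(\Phi_r-\Phi_{r^-})$. The intervals $(r^-,r]$ have at most $b$ different lengths, and those of equal length are disjoint. Summing over each length proves the first claim.

For the second claim, the upper bound in Lemma~\ref{lem-spectral} and $\|vv^\top-M\|^2\le2$ show that an update of weight $\gamma$ lowers $\Phi$ by at least $\gamma\eta^2/2-\gamma^2/\eta^2$. At $\gamma=\eta^4/4$ this equals $\eta^6/16$.
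\end{proof}

\section{Theoretical Results}\label{sec-4}

We first show that one sample supports all the rounds of a run. We then derive the suboptimality bound, and finally prove the lower bounds.

\subsection{Concentration Inequality for a Single Run}

\begin{theorem}\label{thm-track}
Fix $(\eps,\tau)$. The run never needs more than the $m$ records of $\Ds_2$. With probability at least $1-\delta/n^4$, every probe that it makes satisfies $\|\Probe(\Delta)-W^*\Delta\|\le\eta/b$. On this event, every $Z_r$ that it computes satisfies
\[
\|Z_r-W^*R_r\|\le\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{pf-track}.

\begin{remark}
Up to logarithms, a run may ask $\eta^{-2}$ adaptively chosen questions, each to accuracy $\eta$. A fresh batch for each would cost $\eta^{-4}$ records. General mechanisms for adaptive queries give $\eta^{-3}$ even for scalar answers \citep{bassily2016}. Theorem~\ref{thm-track} uses $\widetilde O(\eta^{-2})$ records, the cost of one question.
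\end{remark}

\subsection{Suboptimality Bounds}

\begin{theorem}\label{thm-main}
Let $\rho$ be any $L$-Lipschitz functional. The learner of Section~\ref{sec-3} makes at most $n^2$ oracle calls. With probability at least $1-\delta$,
\[
\rho(F^\pi)-\rho(F_N^{\widetilde\pi})\le81L\eps_\pi\qquad\text{for all }\pi\in\conv\Pi.
\]
If $N\ge n^{18}$, then on the same event
\[
\rho(F^\pi)-\rho(F^{\widetilde\pi})\le81L\eps_\pi\qquad\text{for all }\pi\in\conv\Pi.
\]
\end{theorem}

The proof is in Appendix~\ref{pf-main}. The learner does not need to know the overlap of the comparator. We have not tried to reduce the exponent $18$, which concerns only unlabeled contexts.

\begin{corollary}\label{cor-rate}
For $\pi\in\Pi$, let $\beta_\pi=\beta(X,\pi(X))$, $r_\pi=\Pb(\beta_\pi=0)$ and $V_\pi=\Eb[\beta_\pi^{-1};\,\beta_\pi>0]$. The bounds in Theorem~\ref{thm-main} are at most
\[
81L\Bigl(r_\pi+\sqrt{V_\pi D/n}\Bigr).
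\]
In particular, if an optimal policy has propensities at least $\beta_{\inf}$, the suboptimality is at most $81L\sqrt{D/(n\beta_{\inf})}$.
\end{corollary}

Indeed, the expectation in \eqref{eq-radius} is at most $r_\pi+V_\pi D/(n\eps)$, which is at most $\eps$ when $\eps=r_\pi+\sqrt{V_\pi D/n}$. The corollary has the form of the bound that \citet{wan2026} obtain by maximizing over all of $\Pi$, including their bias term for unsupported contexts. Restricting access to the oracle adds only $\log^7(n/\delta)$ to the complexity of the class.

\subsection{Lower Bounds}

The rate $\sqrt{d_\Pi/(n\beta_{\inf})}$ cannot be improved even for the mean \citep{jin2025,wan2026}. The hard instances in Theorem 5 of \citet{wan2026} share one context distribution, and their argument does not use that the output lies in $\Pi$. So the cohort and the votes do not lower this benchmark.

We now show that the reduction must leave the class. A \emph{mixture learner} is one whose output always lies in $\conv\Pi$. This includes every learner that returns a member of $\Pi$.

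\begin{theorem}\label{thm-lower}
Let $Q\ge1$ and $q=8\lceil\log(2Q)\rceil$. In each case below there is an environment with $K=2$ and $\beta\equiv1/2$ that has the following property. For every randomized mixture learner that makes at most $Q$ oracle calls, even one that knows the environment, there are a class $\Pi$ of Natarajan dimension at most $2q$ and an oracle for it such that, with probability at least $1/2$, the output $\widehat\pi$ satisfies
\[
\max_{\pi\in\Pi}\rho(F^\pi)-\rho(F^{\widehat\pi})\ge\Gamma.
\]
\begin{enumerate}[label=(\alph*)]
\item $\rho=\rho_g$, where $g$ is nondecreasing and $\kappa$-strongly convex on a closed interval of length $w_0$, and $\Gamma=\kappa w_0^2/(128q^2)$. For Gini welfare, $\Gamma=1/(64q^2)$.
\item $\rho$ is a suitable monotone $1$-Lipschitz functional depending on $q$, and $\Gamma=1/(32q)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf-lower}. Take $Q=n^a$ for any fixed $a$. On these classes, a mixture learner has Gini suboptimality $\Omega(1/\log^2n)$, while Theorem~\ref{thm-main} gives $O(\log^{7/2}(n)/\sqrt n)$ with $n^2$ calls. The environments have at most $2q+2$ contexts. Cohort and population values therefore differ by $O(L\sqrt{q/N})$ in expectation, uniformly over policies, and the separation holds for both.

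The last result explains why the algorithm contains a step such as \eqref{eq-plan}.

\begin{theorem}\label{thm-np}
Let $\rho$ be Gini welfare, $K=2$, $\beta\equiv1/2$, and let $\Pi$ contain all policies on a finite set $\Xs$. Suppose that a randomized learner runs in time polynomial in $n$ and $|\Xs|$ and, for some constant $a\ge1$, returns a table of action probabilities with suboptimality at most $|\Xs|^an^{-1/a}$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The proof is in Appendix~\ref{pf-np}. For this class the oracle simply picks the better action in each context, so the hardness comes from $\rho$ alone.

\section{Conclusion}

For every Lipschitz risk functional, offline policy learning reduces to polynomially many risk-neutral problems over the policy class and polynomially many planning problems outside it, at the minimax statistical rate up to logarithms. The reduction has to build new policies from the oracle's answers, since selecting or mixing members of the class takes exponentially many calls.

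Two limitations remain. With only $n$ unlabeled contexts our guarantee concerns the cohort, and the population guarantee uses polynomially many more. We do not know whether they are necessary. Also, planning is intractable in the worst case, and it would be useful to identify natural nonconcave criteria for which it is easy.

\appendix

\section{Distorted Risk Functionals and a Hard Environment}\label{app-blocks}

Let $g$ be nondecreasing and $\kappa$-strongly convex on $[z_0,z_0+w_0]\subseteq[0,1]$. On this interval,
\begin{equation}\label{eq-jensen}
\frac{g(x)+g(y)}2-g\Bigl(\frac{x+y}2\Bigr)\ge\frac\kappa8(x-y)^2.
\end{equation}
Put $w=w_0/q$ and $a_j=z_0+(q-j)w$. Since $g$ is nondecreasing, we can choose $\theta_j\in[0,1]$ with
\[
\theta_jg(a_j+w)+(1-\theta_j)g(a_j)=g(a_j+w/2).
\]
The \emph{block environment} has a pair of contexts for each $j\in[q]$, each context having probability $w/2$. In both contexts of pair $j$, the \emph{lottery} action pays $(j-1)/q$ or $j/q$ with equal probability, and the \emph{safe} action pays $(j-1+\theta_j)/q$. Two further contexts, of probabilities $z_0$ and $1-z_0-w_0$, pay $1$ and $0$ under either action. A deterministic policy \emph{splits} a pair if it takes different actions in its two contexts.

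\begin{lemma}\label{lem-block}
In the block environment, $\pi\mapsto\rho_g(F^\pi)$ is convex on randomized policies. All deterministic policies that split no pair have the same value $\rho^*$. One that splits $s$ pairs has value at most $\rho^*-s\kappa w_0^2/(32q^3)$, with equality for Gini welfare when $\kappa=2$ and $w_0=1$.
\end{lemma}

\begin{proof}
On $[(j-1)/q,j/q)$, the survival function $1-F^\pi$ depends only on the actions in pair $j$ and takes values in $[a_j,a_j+w]$. Since $g$ is convex there, the first claim follows.

Under two lotteries, the survival function equals $a_j+w/2$ on this interval. Under two safe actions, it equals $a_j+w$ on a fraction $\theta_j$ of the interval and $a_j$ on the rest. By the choice of $\theta_j$, both contribute the same amount to $\rho_g$. A split pair gives the average of these two functions, which differ by $w/2$ everywhere on the interval. By \eqref{eq-jensen}, it contributes less by at least $\kappa w^2/(32q)$. For $g(x)=x^2$, \eqref{eq-jensen} is an equality.
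\end{proof}

\section{Proofs for Section~\ref{sec-4}}

\subsection{Proof of Theorem~\ref{thm-track}}\label{pf-track}

\begin{proof}
\emph{Step I: Counting records.}
A probe of $\Delta$ reads at most $B(1+576b^2\|\Delta\|^2/\eta^2)$ records. Step 5 probes at most $B$ vectors of norm at most one. By Proposition~\ref{pro-stable}, the total is at most
\[
B\Bigl(T+B+\frac{576b^2}{\eta^2}(2b\Lambda+B)\Bigr)=O(\ell^5/\eta^2)=O(\ell^7n/D).
\]
This is at most $m$ when $C_0$ is large.

\emph{Step II: Exchangeability.}
Condition on $\Ds_0$, $\Ds_1$, the list $(x_1,\dots,x_J)$ and the random seed used in Step 5. All $J$ contexts are i.i.d.\ and were shuffled. So the positions of the successive records of $\Ds_2$ form a uniformly random sequence of distinct elements of $[J]$. Given these positions, the action--reward pairs are independent, each with the law prescribed by its context.

The run depends on this sequence only through the records already read. Let $\Us$ be the set of positions not yet read at some stage. Given the past, the next positions are sampled without replacement from $\Us$, and $\Cs$ is a uniformly random $N$-subset of $\Us$.

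\emph{Step III: One probe.}
Condition on the past at the start of a probe, which fixes $\Delta$. We may assume $\Delta\ne0$. Let $z_i$ be the mean of $\zeta$ at position $i$, and let $\bar z_{\mathcal S}$ be the average of $z_i$ over a set $\mathcal S$. The definitions give
\[
W^*\Delta=\bar z_\Cs,\qquad
\sum_{i=1}^J\|z_i\|^2\le\sum_{i=1}^J\Eb\bigl[\|\zeta\|^2\mid\text{position }i\bigr]\le J\|\Delta\|^2\le2N\|\Delta\|^2.
\]

Consider one group, and let $\Us$ be the unread set at its start, so that $|\Us|\ge N$. Under sampling without replacement, distinct centered summands have nonpositive expected inner product. Given the past, the group average $\bar\zeta$ therefore satisfies
\[
\Eb\|\bar\zeta-\bar z_\Us\|^2\le2\|\Delta\|^2/s\le\alpha^2/288.
\]
So $\|\bar\zeta-\bar z_\Us\|>\alpha/6$ has conditional probability at most $1/8$. This happens in at least half of the groups with probability at most $2^B8^{-B/2}=2^{-B/2}$.

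Next we compare $\bar z_\Us$ with $\bar z_\Cs$. Let $(\chi_i)_{i\in\Us}$ be independent Bernoulli variables with mean $N/|\Us|$. Conditionally on $\sum_i\chi_i=N$, the matrix $N^{-1}\sum_i(\chi_i-\Eb\chi_i)z_i$ has the law of $\bar z_\Cs-\bar z_\Us$. The number of zeros among the $\chi_i$ is binomial with integer mean $j_0=|\Us|-N\le m$. Its mode is $j_0$, and it is at most $2j_0$ with probability at least $1/2$. Hence the conditioning event has probability at least $1/(4m+2)$. Lemma~\ref{lem-pinelis} now gives
\[
\Pb\bigl(\|\bar z_\Cs-\bar z_\Us\|>\alpha/6\bigr)
\le2(4m+2)\exp\Bigl(-\frac{N\alpha^2}{144\|\Delta\|^2}\Bigr)\le4n\,e^{-4B},
\]
where we used $N\ge m\ge Bs$ from Step I.

Thus, except with probability $2^{-B/2}+4nBe^{-4B}\le(\delta/n)^6$, more than half of the group averages lie within $\alpha/3$ of $W^*\Delta$. Each of them is eligible as the output. Any eligible average is within $2\alpha/3$ of one of them, and so within $\alpha$ of $W^*\Delta$.

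\emph{Step IV: All probes.}
There are at most $m$ probes, so a union bound gives the stated probability. Finally, $Z_r-W^*R_r$ is the sum of the probe errors along the chain $r,r^-,(r^-)^-,\dots$, which has at most $b$ nonzero terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}\label{pf-main}

We begin with two lemmas. For a given $\eps$, let $\Pi_\eps^+$ be the class of votes that can be built from at most $n$ members of $\Pi$ by at most $n^8/2$ successive applications of \eqref{eq-vote}.

\begin{lemma}\label{lem-vote}
Step 3 can be carried out so that every assignment it uses is induced by a policy in $\conv\Pi_\eps^+$.
\end{lemma}

\begin{proof}
We argue by induction along the run. Let $\mathcal L$ be the list of witnesses found so far and policies used so far in Step 3, and let $E$ be the span of $\{v(\pi):\pi\in\mathcal L\}$. The matrices $M$, $R(M)$ and $\varphi'(M)$ formed so far have range in $E$. Each constraint in Step 1 depends only on the restriction of $W$ to $E$, so projecting onto it changes the rows of $W$ by elements of $E$. Hence all models so far have rows in $E$.

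It follows that membership of $p$ in $\Vs_r$ and the objective in \eqref{eq-plan} depend on $p$ only through the linear map
\[
p\mapsto\bigl(c(p),\ (\langle v(p),v(\pi)\rangle)_{\pi\in\mathcal L}\bigr).
\]
The image of the set of all assignments is a polytope of dimension at most $|\mathcal L|+1$. Each vertex is the unique maximizer of some linear function. Such a function can be maximized separately at each pool position, and the maximizing rule has the form \eqref{eq-vote} once the mixtures in $\mathcal L$ are expanded. By Carath\'eodory's theorem, any assignment has the same image as a mixture of at most $|\mathcal L|+2$ votes. We use this mixture in its place.

For large $C_0$, a run has at most $\eta^{-2}+1\le n$ witnesses. By Proposition~\ref{pro-stable}, it uses at most $(T+1)(1+16\Lambda\eta^{-6})\le n^4/2$ assignments in Step 3. So $|\mathcal L|+2\le n^4$, and at most $n^8/2$ votes are formed.
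\end{proof}

Define the population quantities
\[
\bar c(\pi)=\Eb\sum_a\pi(a\mid X)\omega(X,a),\qquad
\bar F_t^\pi=\Eb\sum_a\pi(a\mid X)\1\{\beta(X,a)\ge\lambda\}G(H_t\mid X,a).
\]
Since $\omega=1$ wherever $\beta<\lambda$, we have $\|\bar F^\pi-[F^\pi]\|_\infty\le\bar c(\pi)$.

\begin{lemma}\label{lem-event}
With probability at least $1-\delta/2$, the following hold for every $\eps$ used by the learner.
\begin{enumerate}[label=(\roman*)]
\item For all $\pi\in\conv\Pi$, $|c(\pi)-\bar c(\pi)|\le\eps$ and $\|\Fm(W^*,\pi)-\bar F^\pi\|_\infty\le\eps$.
\item For all $\pi\in\conv\Pi$, $\|\widehat F^\pi-\bar F^\pi\|_\infty\le\bar c(\pi)+3\eps$.
\item For every gap $I$, $N^{-1}\sum_{i\in\Cs}\sum_a\beta(x_i,a)G(I\mid x_i,a)\le D/n$.
\item If $N\ge n^{18}$, then $\|[F_N^\pi]-[F^\pi]\|_\infty\le\eps$ for all $\pi\in\conv\Pi_\eps^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linearity it suffices to treat deterministic policies. For (i), (ii) and (iv) we condition on $\Ds_0$. Union bounds over $t$ and $\eps$ involve $O(n\ell)$ events, so each can be assigned failure probability $e^{-O(\ell)}$. Recall that $\eps\ge\sqrt{D/n}$.

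(i) By \eqref{eq-truth}, each quantity is an average of a $[0,1]$-valued function of $(X,\pi(X))$ over at least $m$ i.i.d.\ contexts. Lemma~\ref{lem-uniform} bounds its deviation by $O(\sqrt{(d_\Pi\log(nK^2)+\ell)/n})$, which is at most $\eps$ for large $C_0$. The same bound applies to averages over the contexts of $\Ds_1$.

(ii) Condition also on the contexts of $\Ds_1$, and let $c_1(\pi)$ be the average of $\omega(X,\pi(X))$ over them. The summands of $\widehat F_t^\pi$ are independent, lie in $[0,1/\lambda]$, and have total variance at most $mc_1(\pi)/\lambda$. Apply Bernstein's inequality with a union bound over the restrictions of $\Pi$. For some $x=O(d_\Pi\log(nK^2)+\ell)$, the deviation from the conditional mean is at most
\[
\sqrt{\frac{2c_1(\pi)x}{m\lambda}}+\frac{2x}{3m\lambda}\le c_1(\pi)+\frac{2x}{m\lambda}\le c_1(\pi)+\eps.
\]
By the proof of (i), $c_1(\pi)\le\bar c(\pi)+\eps$, and the conditional mean is within $\eps$ of $\bar F_t^\pi$.

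(iii) Write the rewards in $\Ds_0$ as quantile transforms of independent uniform variables. If a gap has mass at least $2x$ under the logged reward law, then some interval $((j-1)x,jx)\subset[0,1]$ contains none of these variables. This has probability at most $e^{-mx}/x$. So all gaps have mass $O(\ell/n)$ with the required probability. Given $\Ds_0$, the quantity in (iii) is an average of $N\ge n$ i.i.d.\ variables in $[0,1]$ whose mean is that mass. By Bernstein's inequality it is $O(\ell/n)$, and hence at most $D/n$.

(iv) Each vote has at most $n^8$ real parameters. Given the earlier rules, its values on $N$ contexts are determined by the signs of at most $NK^2$ linear forms in these parameters. Any $u$ linear forms in $w$ variables have at most $\sum_{i\le w}2^i\binom ui\le(2u+1)^w$ sign patterns. So $\Pi_\eps^+$ has at most $(NK^2)^{nd_\Pi}(2NK^2+1)^{n^{16}}$ restrictions to $N$ contexts. As $d_\Pi\le n$ and $N\ge n^{18}$, Lemma~\ref{lem-uniform} gives a deviation $O(\sqrt{\log(nK)+\ell}/n)\le\eps$.
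\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\emph{Step I: The good event.}
Consider the runs for all grid pairs $(\eps,\tau)$, whether or not bisection visits them. There are at most $n^2$ of them. We work on the event that the conclusions of Lemma~\ref{lem-event} hold, that those of Theorem~\ref{thm-track} hold for every run, and that in every run reaching Step 5,
\begin{equation}\label{eq-draw}
\Eb_{p\sim\mu_r}\|(W_r-W^*)v(p)\|^2\le25\eta^2
\ \Longrightarrow\
\text{some draw has }\|(W_r-W^*)v(p)\|\le10\eta.
\end{equation}
The draws use fresh randomness, so by Markov's inequality \eqref{eq-draw} fails with probability at most $4^{-B}\le\delta/n^4$. The good event has probability at least $1-\delta$.

\emph{Step II: Fitting succeeds.}
By Theorem~\ref{thm-track}, $W^*\in\Bs_r$ in every round. By Lemma~\ref{lem-event}(i) and (ii),
\[
\|\Fm(W^*,\pi)-\widehat F^\pi\|_\infty\le\bar c(\pi)+4\eps\le c(\pi)+5\eps\qquad\text{for all }\pi\in\Pi.
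\]
So every convex set onto which we project contains $W^*$. Each projection therefore lowers the squared distance to $W^*$ by at least the squared length of the step. In particular,
\begin{equation}\label{eq-close}
\|W_r-W^*\|\le\|W^*\|\le\sqrt2.
\end{equation}
At a failed audit, the linear inequality in \eqref{eq-cut} is violated by more than $c(\pi)+2\eps\ge4\sqrt{c(\pi)\eps/2}$. Its normal has norm at most $(\eps/\eta)\|v(\pi)\|\le\eta^{-1}\sqrt{c(\pi)\eps/2}$. The step thus has length at least $4\eta$, and at most $1/(8\eta^2)$ audits fail. No run fails in Step 1.

\emph{Step III: The bound \eqref{eq-lcb} is valid.}
Suppose a run returns $p$. The test in Step 5 gives $\|(W_r-W^*)v(p)\|\le12\eta$. By \eqref{eq-predict} and the definition of $\Vs_r$, some $f\in\Gs_\tau$ satisfies $\|\Fm(W^*,p)-f\|_\infty\le28\eps$.

On the cohort, actions with propensity below $\lambda$ have total probability at most $(J/N)c(p)\le4\eps$ under $p$. Hence \eqref{eq-truth} gives $\|[F_N^p]-f\|_\infty\le32\eps$. By Lemma~\ref{lem-event}(iii), the other actions put mass at most $D/(n\lambda)=\eps$ on any gap. So each gap has $F_N^p$-mass at most $5\eps$. If $N\ge n^{18}$, Lemmas~\ref{lem-vote} and~\ref{lem-event}(iv) give the same two statements for $F^p$, with $33\eps$ and $7\eps$.

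The vector $f$ is a limit of vectors $[F]$ with $\rho(F)\ge\tau$. By Lemma~\ref{lem-grid}, $\rho(F_N^p)\ge\tau-40L\eps$. The same holds for $\rho(F^p)$ when $N\ge n^{18}$.

\emph{Step IV: Attainable levels succeed.}
Suppose $\pi\in\conv\Pi$ has $\eps_\pi\le\eps$ and $\rho(F^\pi)\ge\tau$. Then $\bar c(\pi)\le\eps$, so Lemma~\ref{lem-event} gives $c(\pi)\le2\eps$ and $\|\widehat F^\pi-[F^\pi]\|_\infty\le5\eps$. The audit inequality extends to mixtures by linearity, so
\[
\|\Fm(W_j,\pi)-[F^\pi]\|_\infty\le11\eps+5\eps=16\eps\qquad\text{for all }j\ge1.
\]
Thus $\pi\in\Vs_r$ in every round, whether or not the oracle ever returns it. The run does not fail in Step 2, and by Proposition~\ref{pro-stable} it reaches Step 5 in some round $r$.

Both $W_r$ and $W^*$ lie in $\Bs_r$, so $\|(W_r-W^*)R_{r-1}\|\le2\eta$. Also $\|R_r-R_{r-1}\|\le\eta$. Moreover $M_r^{1/2}-R_r$ has operator norm at most $\eta$, because $0\le\sqrt x+\eta-\sqrt{x+\eta^2}\le\eta$ for $x\ge0$. With \eqref{eq-close}, this yields
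\[
\Bigl(\Eb_{p\sim\mu_r}\|(W_r-W^*)v(p)\|^2\Bigr)^{1/2}
=\|(W_r-W^*)M_r^{1/2}\|\le2\eta+2\sqrt2\,\eta\le5\eta.
\]
By \eqref{eq-draw} and the accuracy of the probes, some draw passes the test. The run succeeds.

\emph{Step V: Suboptimality and oracle calls.}
Given $\pi\in\conv\Pi$, take the grid value $\eps\in[\eps_\pi,2\eps_\pi)$. By Step IV, every level at most $\rho(F^\pi)$ succeeds for this $\eps$. Bisection therefore finds a successful level $\tau\ge\rho(F^\pi)-L/n$. By Step III and the selection rule, the value of $\widetilde\pi$ is at least
\[
\rho(F^\pi)-L/n-80L\eps_\pi\ge\rho(F^\pi)-81L\eps_\pi.
\]
For every data set, a run performs at most $T+\eta^{-2}+2$ audits of at most $4n$ calls each. The learner executes $O(\ell^2)$ runs. The total is $O(\ell^5n^2/D)$, which is at most $n^2$ for large $C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-lower}}\label{pf-lower}

\begin{proof}
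(a) Use the block environment, and let all policies take the same fixed action in its two extra contexts. Let $\Pi_0$ contain the policies that split at least $q/4$ pairs. For $\sigma\in\As^q$, let $\pi_\sigma$ take action $\sigma_j$ in both contexts of pair $j$, and put $\Pi_\sigma=\Pi_0\cup\{\pi_\sigma\}$. These classes have dimension at most $2q$. By Lemma~\ref{lem-block}, $\pi_\sigma$ has value $\rho^*$, and every element of $\conv\Pi_0$ has value at most $\rho^*-\Gamma$.

Fix an oracle for $\Pi_0$. The oracle for $\Pi_\sigma$ gives the same answer unless $\pi_\sigma$ is strictly better for the query. Fix a query and draw $\sigma$ uniformly. Call $j$ \emph{switchable} if changing the action of $\pi_\sigma$ in the first context of pair $j$ does not lower the additive objective. These events are independent, and each has probability at least $1/2$. If at least $q/4$ indices are switchable, switching them gives a policy in $\Pi_0$ that is as good as $\pi_\sigma$. By Hoeffding's inequality, the two oracles disagree with probability at most $e^{-q/8}$.

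Now fix the data and the learner's random seed, neither of which depends on $\sigma$. Run the learner on $\Pi_0$. It makes at most $Q$ queries and outputs an element of $\conv\Pi_0$. With probability at least $1-Qe^{-q/8}\ge1/2$ over $\sigma$, its run on $\Pi_\sigma$ is identical. Averaging over the data and the seed gives a fixed $\sigma$ with the required property.

(b) Use the block environment with $z_0=0$, $w_0=1$ and all $\theta_j=1/2$. Let $F_0$ be the reward CDF of the uniformly random policy, and define
\[
\rho(F)=\int_0^1\max\{F_0(y)-F(y),0\}\,dy.
\]
This functional is convex, $1$-Lipschitz, and monotone under stochastic dominance. On the interval of a split pair, $F^\pi=F_0$. On the interval of any other pair, $F^\pi-F_0$ equals $1/(4q)$ on one half and $-1/(4q)$ on the other, which contributes $1/(8q^2)$. So $\pi_\sigma$ exceeds every element of $\conv\Pi_0$ by at least $1/(32q)$, and the argument of (a) applies.
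\end{proof}

\subsection{Proof of Theorem~\ref{thm-np}}\label{pf-np}

\begin{proof}
We reduce from unweighted maximum cut, which is NP-hard \citep{garey1976}. Take a graph with $q$ edges and no isolated vertices, and orient its edges arbitrarily. The contexts are the vertices, with probabilities proportional to their degrees, and the actions are $\pm1$. To generate a reward at a vertex, choose an incident edge $j$ uniformly. Draw from the lottery of block $j$ if the vertex is the tail and the action is $+1$, or if it is the head and the action is $-1$. Otherwise pay the safe reward of block $j$. We use the parameters of Appendix~\ref{app-blocks} for $g(x)=x^2$, which are rational, so records can be simulated efficiently.

Each endpoint of each edge carries probability $1/(2q)$. The two endpoints use the same reward law exactly when the edge is cut. By Lemma~\ref{lem-block}, a deterministic policy has value
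\[
\rho^*-\frac{q-\mathrm{cut}(\pi)}{16q^3}.
\]
Choose $n$ polynomially large, so that $|\Xs|^an^{-1/a}<1/(16q^3)$, and run the learner on simulated data. By convexity, its output can be rounded one vertex at a time without lowering the value. With probability at least $2/3$, up to a negligible simulation error, the result is a maximum cut.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem-spectral}
For positive semidefinite $M$ and $M'$,
\[
\|R(M')-R(M)\|^2\le\Phi(M')-\Phi(M)-\tr\bigl(\varphi'(M)(M'-M)\bigr)\le\frac{\|M'-M\|^2}{2\eta^2}.
\]
\end{lemma}

\begin{proof}
This is the usual argument for Klein's inequality. Let $(x_i,e_i)$ and $(x_j',e_j')$ be orthonormal eigensystems of $M$ and $M'$. Each of the three expressions is the sum of its scalar version at $(x_i,x_j')$, weighted by $\langle e_i,e_j'\rangle^2$. So it suffices to treat scalars $x,x'\ge0$.

The upper bound follows from $\varphi''\le\eta^{-2}$. For the lower bound, put $y=x+\eta^2$ and $y'=x'+\eta^2$. Using $\log u\le u-1$ at $u=\sqrt{y/y'}$, the middle expression satisfies
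\[
y'\log(y'/y)-y'+y\ge2y'\bigl(1-\sqrt{y/y'}\bigr)-y'+y=\bigl(\sqrt{y'}-\sqrt y\bigr)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-grid}
If $\|[F]-[F']\|_\infty\le x$ and every gap has $F$-mass at most $x'$, then $\|F-F'\|_\infty\le x+x'$.
\end{lemma}

\begin{proof}
If $\{y\}$ is a cell, then $(-\infty,y]$ is one of the sets $H_t$. Otherwise $y$ lies in a gap $H_t\setminus H_{t-1}$, with $H_0=\emptyset$. Then $F'(y)\le F'(H_t)\le F(H_t)+x\le F(y)+x+x'$. The reverse bound uses $H_{t-1}$ in the same way.
\end{proof}

\begin{lemma}[{\citealp[Theorem 3.5]{pinelis1994}}]\label{lem-pinelis}
Let $\xi_i$ be independent centered random vectors in a Hilbert space, with $\|\xi_i\|\le a_i$. For all $x>0$,
\[
\Pb\Bigl(\Bigl\|\sum_i\xi_i\Bigr\|\ge x\Bigr)\le2\exp\Bigl(-\frac{x^2}{2\sum_ia_i^2}\Bigr).
\]
\end{lemma}

\begin{lemma}[{see \citealp[Chapter 26]{shalev2014}}]\label{lem-uniform}
Let $\Pi'$ be a class of deterministic policies with at most $\mathcal N\ge2$ restrictions to any $s$ contexts, and let $\psi:\Xs\times\As\to[0,1]$. For i.i.d.\ contexts $X_1,\dots,X_s$ and $x>0$, with probability at least $1-e^{-x}$,
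\[
\sup_{\pi\in\Pi'}\Bigl|\frac1s\sum_{i=1}^s\psi(X_i,\pi(X_i))-\Eb\psi(X,\pi(X))\Bigr|\le C\sqrt{\frac{\log\mathcal N+x}s},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Alabi et~al.(2018)]{alabi2018}
D.~Alabi, N.~Immorlica, and A.~T. Kalai.
Unleashing linear optimizers for group-fair learning and optimization.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Asi et~al.(2021)]{asi2021}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Athey and Wager(2021)]{athey2021}
S.~Athey and S.~Wager.
Policy learning with observational data.
\emph{Econometrica}, 89(1):133--161, 2021.

\bibitem[Bassily et~al.(2016)]{bassily2016}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis.
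In \emph{Symposium on Theory of Computing}, 2016.

\bibitem[Brieden et~al.(2001)]{brieden2001}
A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits.
Deterministic and randomized polynomial-time approximation of radii.
\emph{Mathematika}, 48:63--105, 2001.

\bibitem[Dud\'ik et~al.(2011)]{dudik2011}
M.~Dud\'ik, J.~Langford, and L.~Li.
Doubly robust policy evaluation and learning.
In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Dwork et~al.(2010)]{dwork2010}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation.
In \emph{Symposium on Theory of Computing}, 2010.

\bibitem[Garey et~al.(1976)]{garey1976}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem[Gopalan et~al.(2022)]{gopalan2022}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
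Omnipredictors.
In \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Hu et~al.(2023)]{hu2023}
L.~Hu, I.~Livni-Navon, O.~Reingold, and C.~Yang.
Omnipredictors for constrained optimization.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Huang et~al.(2021)]{huang2021}
A.~Huang, L.~Leqi, Z.~Lipton, and K.~Azizzadenesheli.
Off-policy risk assessment in contextual bandits.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Jin et~al.(2025)]{jin2025}
Y.~Jin, Z.~Ren, Z.~Yang, and Z.~Wang.
Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality.
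\emph{The Annals of Statistics}, 53(4):1483--1512, 2025.

\bibitem[Kim and Perdomo(2023)]{kim2023}
M.~P. Kim and J.~C. Perdomo.
Making decisions under outcome performativity.
In \emph{Innovations in Theoretical Computer Science}, 2023.

\bibitem[Kitagawa and Tetenov(2021)]{kitagawa2021}
T.~Kitagawa and A.~Tetenov.
Equality-minded treatment choice.
\emph{Journal of Business \& Economic Statistics}, 39(2):561--574, 2021.

\bibitem[Narasimhan et~al.(2015)]{narasimhan2015}
H.~Narasimhan, H.~Ramaswamy, A.~Saha, and S.~Agarwal.
Consistent multiclass algorithms for complex performance measures.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Natarajan(1989)]{natarajan1989}
B.~K. Natarajan.
On learning sets and functions.
\emph{Machine Learning}, 4(1):67--97, 1989.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
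Wiley, 1983.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{The Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Tsuda et~al.(2005)]{tsuda2005}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth.
Matrix exponentiated gradient updates for on-line learning and Bregman projection.
\emph{Journal of Machine Learning Research}, 6:995--1018, 2005.

\bibitem[Wan et~al.(2026)]{wan2026}
Y.~Wan, Y.~Li, and X.~Wu.
Pessimistic risk-aware policy learning in contextual bandits.
arXiv:2605.15620, 2026.

\bibitem[Wang et~al.(2025)]{wang2025}
K.~Wang, D.~Liang, N.~Kallus, and W.~Sun.
A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents.
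In \emph{International Conference on Machine Learning}, 2025.

\bibitem[Wang et~al.(2024)]{wang2024}
L.~Wang, A.~Krishnamurthy, and A.~Slivkins.
Oracle-efficient pessimism: Offline policy optimization in contextual bandits.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2024.

\end{thebibliography}

\end{document}
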